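# Sampling Pages Uniformly from a Randomly Oriented Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct each edge of an undirected graph by a fair coin. Can a crawler that sees only outgoing links sample pages uniformly, just by correcting for out-degree? We answer this in terms of the largest effective resistance $R$ and the relaxation time $\tau$ of the undirected graph. Up to logarithmic factors, the sample is nearly uniform whenever $R\ll1$ and $\tau\ll R^{-4}$. Its logarithmic bias is an explicit field with the covariance of the Gaussian free field, plus an error of order $R+R^2\sqrt\tau$. The exponent four is optimal. We construct multigraphs on which fair coins create a *deterministic* drift, so that just beyond $\tau=R^{-4}$ the sample collapses onto a small set of pages that is known before the coins are tossed. Collapse also occurs on simple graphs. On vertex-transitive graphs the drift cancels, and no condition on $\tau$ is needed.

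## Introduction

A random crawl visits pages with unequal frequencies, and a uniform sampler must compensate for them (Henzinger *et al.* 2000; Bar-Yossef *et al.* 2000). Rusmevichientong *et al.* (2001) give two methods. UNDIRECTED-SAMPLE reads the frequencies off the degrees, but has to follow links backward. DIRECTED-SAMPLE moves only forward, but spends a long extra crawl estimating the frequency of each candidate page. They test the latter on an undirected graph whose edges have been given random directions.

This test raises a question. *On a randomly oriented graph, is there anything to estimate?* No direction is favored, and at a page of large degree the inbound and outbound links nearly balance. One might expect the degree formula to survive whenever the graph is connected well enough for local imbalances to average out.

Earlier work does not decide this. Chierichetti and Haddadan (2018) give nearly tight bounds on the cost of uniform sampling in undirected graphs. Lee, Kang, and Eun (2019) sample directed graphs using in-degree information. Stationary distributions are understood for several random digraphs without geometry: the binomial model (Cooper & Frieze 2012), the configuration model (Bordenave, Caputo, & Salez 2018), and randomly weighted complete digraphs (Calvert, den Hollander, & Randall 2025). For walks in random environments on lattices, it is known that a zero mean drift can produce a nonzero velocity (Bolthausen, Sznitman, & Zeitouni 2003), and Sabot (2004) expands the velocity of ballistic walks at low disorder. We know of no corresponding result for orientations of an arbitrary graph.

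In the **Algorithm FORWARD-SAMPLE and Analysis** Section, we prove that the degree formula survives until $\tau$ is about $R^{-4}$. In the **Ratchet Graphs and Analysis** Section, we show that it can fail at that point, because a randomly oriented network can conduct better in one direction than in the other *on average*. The **Vertex-Transitive Graphs** Section shows that symmetry removes this obstruction. We end with comparisons and open questions.

## Setup and Notation

Let $\mathcal G=(\mathcal S,\mathcal E)$ be a connected undirected graph with $n\ge4$ pages and $m$ edges. Parallel edges are allowed, and loops are not. Put $\Lambda=\log m$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $c_0$ is a sufficiently small absolute constant.

Fix a reference direction $e=(u,v)$ for each edge. For a function $F$ on pages, let
$$\nabla F(e)=F(u)-F(v),\qquad \bar F(e)=F(u)+F(v).$$
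Let $\operatorname{div}$ be the adjoint of $\nabla$. Unmarked norms are Euclidean, and products of functions are pointwise.

Write $d(x)$ for the degree of $x$. The *relaxation time* $\tau\ge1/2$ is the least constant such that
$$\min_{a\in\mathbb R}\sum_x d(x)(F(x)-a)^2\le\tau\|\nabla F\|^2\quad\text{for all }F.$$
It is the inverse spectral gap of the simple random walk on $\mathcal G$.

Fix a page $o$. The unit current $i_x$ from $x$ to $o$ is the unique gradient with $\langle i_x,\nabla F\rangle=F(x)-F(o)$ for all $F$. The *effective resistance* is $R(x,y)=\|i_x-i_y\|^2$, and $R=\max_{x,y}R(x,y)$. By Cauchy–Schwarz,
$$|F(x)-F(y)|\le\sqrt R\,\|\nabla F\|.\tag{1}$$
For a function $q$ on edges, put $Hq(x)=\langle i_x,q\rangle$. Then $\nabla H$ is the orthogonal projection onto gradients, so $\operatorname{div}\nabla Hq=\operatorname{div}q$.

Now take independent fair signs $\xi_e$. The edge $e=(u,v)$ becomes the link $u\to v$ if $\xi_e=1$, and $v\to u$ otherwise. Let $d^+$ and $d^-$ be the resulting out- and in-degrees. As in Rusmevichientong *et al.* (2001), the crawl $\mathbf P$ chooses uniformly among the outgoing links and one self loop.

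If the orientation is strongly connected, let $\pi$ be the stationary distribution of $\mathbf P$, and set
$$f(x)=\frac{\pi(x)}{d^+(x)+1},\qquad \varphi(x,y)=\log\frac{f(x)}{f(y)},\qquad \omega=\max_{x,y}\varphi(x,y).$$
We call $\omega$ the *bias*. The degree formula holds exactly when $\omega=0$. Stationarity says that $d^+(x)f(x)=\sum_{y\to x}f(y)$, or equivalently
$$\operatorname{div}J_f=0,\qquad\text{where } J_F=\nabla F+\xi\bar F.\tag{2}$$

## Algorithm FORWARD-SAMPLE and Analysis

The algorithm is UNDIRECTED-SAMPLE with the inbound links ignored.

**Algorithm FORWARD-SAMPLE**

1. From any page, run $\mathbf P$ for a Poisson number of steps with mean $N$.
2. Run it for $K$ further steps, visiting $X_1,\dots,X_K$.
3. Keep each $X_l$ with probability $1/(d^+(X_l)+1)$.

Let $W_x$ count the copies of page $x$ that are kept.

**Lemma 1** *Fix a strongly connected orientation. Then $E[W_x]\to Kf(x)$ as $N\to\infty$. If $\omega\le1$, $0<\delta<1$, and $N\ge C\tau\log(m/\delta)$, the relative error is at most $\delta$ for every $x$.*

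**Proof.** Let $\lambda>0$ be the least ratio of the Dirichlet form of $\mathbf P$ to the variance under $\pi$. After step one, the law of the current page differs from $\pi$ by a relative error of at most $\exp(-\lambda N)/\min\pi$, whether or not $\mathbf P$ is reversible (Saloff-Coste 1997, Section 2.1). Further steps preserve this bound.

The Dirichlet form of $F$ is at least $\frac12(\min f)\|\nabla F\|^2$, and its variance is at most $2\tau(\max f)\|\nabla F\|^2$. Hence $\lambda\ge\exp(-\omega)/(4\tau)$. Also $\min\pi\ge\exp(-\omega)/(m+n)$. ■

It remains to determine $f$. Linearizing (2) around a constant suggests the field
$$\eta=-2H\xi,\qquad\text{which solves}\qquad \operatorname{div}\nabla\eta=2(d^--d^+).$$
It satisfies $\operatorname{Var}(\eta(x)-\eta(y))=4R(x,y)$, so $\eta/2$ has exactly the covariance of the Gaussian free field on $\mathcal G$.

**Proposition 1** *Suppose that*
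$$\varepsilon:=R\Lambda+R^2\sqrt\tau\,\Lambda^3\le c_0.$$
*With probability at least $1-1/m$, the orientation is strongly connected,*
$$\big|\varphi(x,y)-(\eta(x)-\eta(y))\big|\le C\varepsilon\quad\text{for all }x,y,$$
*and $\omega\le C\big(\sqrt{R\Lambda}+R^2\sqrt\tau\,\Lambda^3\big)$.*

Thus FORWARD-SAMPLE is asymptotically uniform at every page when $R\Lambda\to0$ and $\tau=o(R^{-4}\Lambda^{-6})$. If also $\varepsilon^2=o(R(x,y))$, then $\varphi(x,y)/(2\sqrt{R(x,y)})$ is asymptotically standard normal. Lindeberg's condition holds because, by (1), the entries of $i_x-i_y$ are at most $\sqrt{R\cdot R(x,y)}$ in absolute value.

The proof constructs a function that satisfies (2) up to an error of about $R^2$ on each edge, and shows that such errors are amplified by at most about $\sqrt\tau$. It uses four lemmas, of which the first two control the amplification.

Regard each edge as two opposite arcs. A *circulation* is a nonnegative weight $w$ on arcs whose inflow equals its outflow at each page. Call it *tame* if the two weights on every edge have sum in $[1/100,100]$. The positive arcs of a tame circulation form a strongly connected digraph, since every cut carries equal, nonzero weight in both directions.

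**Lemma 2** *Let $w$ be a tame circulation. For any pages $x,y$, there is a function $h=h^{xy}$ such that, at every page $z$,*
$$\sum_{\text{arcs }z\to z'}w(z\to z')\,(h(z)-h(z'))=1_{\{z=x\}}-1_{\{z=y\}}.\tag{3}$$
*It satisfies*
$$\|\nabla h\|^2\le CR,\qquad \max h-\min h\le CR,\qquad \|\nabla h\|_1\le C\sqrt\tau\,\Lambda.$$

The first bound is the known comparison between nonreversible and symmetrized capacities (Gaudillière & Landim 2014). The third adapts a weighted energy argument used for undirected currents by Schild, Rao, and Srivastava (2018).

**Proof.** The operator in (3) has only constants in its kernel, and its images sum to zero. So $h$ exists. Multiply (3) by $\Psi'(h(z))$, sum over $z$, and use the circulation property. For any differentiable $\Psi$, this gives
$$\sum_{z\to z'}w\,\big[\Psi(h(z'))-\Psi(h(z))-\Psi'(h(z))(h(z')-h(z))\big]=\Psi'(h(x))-\Psi'(h(y)).$$
Taking $\Psi(t)=t^2/2$ yields $\|\nabla h\|^2\le C(h(x)-h(y))$. Together with (1), this proves the first two bounds.

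Shift $h$ so that $0$ is a median of $h$ under the degree weights. For $e=(u,v)$, put $M_e=\max(|h(u)|,|h(v)|)+1/m$. Take $\Psi'(t)=\operatorname{sgn}(t)\log(1+m|t|)$. The bracket for either arc of $e$ is then at least $\nabla h(e)^2/(2M_e)$. Since $|h|\le CR\le Cm$,
$$\sum_e\frac{\nabla h(e)^2}{M_e}\le C\Lambda.\tag{4}$$

Let $\psi=\operatorname{sgn}(h)\big(\sqrt{|h|+1/m}-\sqrt{1/m}\big)$. Considering equal and opposite signs at the endpoints shows that $|\nabla\psi(e)|\le2|\nabla h(e)|/\sqrt{M_e}$. Hence $\|\nabla\psi\|^2\le C\Lambda$. A variable with median zero has second moment at most twice its variance, so $\sum_z d(z)\psi(z)^2\le C\tau\Lambda$. Therefore
$$\sum_eM_e\le\sum_zd(z)\big(2\psi(z)^2+2/m\big)\le C\tau\Lambda.$$
Cauchy–Schwarz and (4) give the third bound. ■

**Lemma 3** *Fix an orientation. Suppose that $\frac12\le\Phi\le2$ and $\operatorname{div}J_\Phi=\operatorname{div}\rho$, where $\|\rho\|_\infty\sqrt\tau\,\Lambda$ is below a sufficiently small absolute constant. Then the orientation is strongly connected, and for all $x,y$,*
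$$\Big|\varphi(x,y)-\log\frac{\Phi(x)}{\Phi(y)}\Big|\le C\|\rho\|_\infty\sqrt\tau\,\Lambda.$$

**Proof.** Since $J_\Phi-\rho$ has zero divergence, we obtain a circulation by giving each link $e$, with tail $z$, the weight
$$\Phi(z)-\tfrac12\xi_e\rho(e)=:\Phi(z)\mu(e).$$
Here $|\log\mu(e)|\le2\|\rho\|_\infty$. This circulation is tame, so the orientation is strongly connected.

For $0\le t\le1$, let $f_t$ be the positive function for which $w_t(e)=f_t(z)\mu(e)^{1-t}$ is a circulation, normalized by $f_t(o)=\Phi(o)$. It is the invariant measure of an irreducible continuous-time chain, so it is unique and smooth in $t$. We have $f_0=\Phi$ and $f_1\propto f$.

As long as $|\log(f_t/\Phi)|\le1$ everywhere, $w_t$ is tame. Let $h=h^{xo}$ be given by Lemma 2. The derivative $\dot w_t$ also has equal inflow and outflow, so $\sum_{z\to z'}\dot w_t\,(h(z)-h(z'))=0$. By (3), this reads
$$\frac{d}{dt}\log f_t(x)=\sum_{e:\,z\to z'}w_t(e)\,(h(z)-h(z'))\log\mu(e).$$
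The right side has absolute value at most $C\|\rho\|_\infty\sqrt\tau\,\Lambda<1$. The condition on $f_t$ therefore persists up to $t=1$, and integrating proves the lemma. ■

To construct $\Phi$, define
$$F_0=1,\qquad F_{j+1}=-H(\xi\bar F_j).$$
Then $F_1=\eta$, and $F_j(x)$ is a polynomial of degree at most $j$ in the signs. The bounds in the next lemma do not involve $\tau$.

**Lemma 4** *Suppose that $R\le1$. For every page $x$ and edge $e$,*
$$E[F_j(x)^2]\le CR^j\ \ (j=1,2,3),\qquad \operatorname{Var}F_4(x)\le CR^4,\qquad \big|E[\xi_e\bar F_3(e)]\big|\le CR^2.$$

**Proof.** Let $A$ be the matrix whose row $e=(u,v)$ is $i_u+i_v$, so that $Aq=\overline{Hq}$. Its rows are gradients of norm at most $2\sqrt R$. By (1), its entries are at most $2R$ in absolute value. With $r(z)=\|i_z\|^2\le R$, its diagonal is
$$A(e,e)=\langle i_u+i_v,\,i_u-i_v\rangle=\nabla r(e).$$

Write $A=D+B$, where $D$ is the diagonal part. Put $a=i_x$, $\Xi=\operatorname{diag}(\xi)$, $T_j=\Xi(A\Xi)^{j-1}$, and $U_j=\Xi(B\Xi)^{j-1}$. Then $F_j(x)=2(-1)^ja^\top T_j\mathbf 1$. Since $\Xi D\Xi=D$,
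$$\begin{aligned}T_1&=U_1,\qquad T_2=D+U_2,\qquad T_3=DA\Xi+\Xi BD+U_3,\\ T_4&=DAD+DAU_2+\Xi(BDA)\Xi+U_2BD+U_4.\end{aligned}$$
We repeatedly use the following consequence of orthogonality. If a sum runs over tuples of distinct edges, then
$$E\Big[\Big(\sum g(e_1,\dots,e_j)\,\xi_{e_1}\cdots\xi_{e_j}\Big)^2\Big]\le j!\sum g^2.\tag{5}$$

*Terms containing $D$.* These are small because the diagonal of $A$ is a gradient. First, $a^\top D\mathbf 1=r(x)$. Likewise, the vector $b=BD\mathbf 1=\bar r-(\nabla r)^2$ satisfies $\|b\|_\infty\le3R$.

Next, for $F=Hq$, the product rule $(\nabla r)\bar F=2\nabla(rF)-\bar r\nabla F$ gives
$$|a^\top DAq|=\big|2r(x)F(x)-\langle\bar ra,\nabla Hq\rangle\big|\le4R^{3/2}\|q\|.$$
So $\|a^\top DA\|\le4R^{3/2}$. Consequently, the rows of $ADA$ and of $BDA=ADA-D^2A$ have norm at most $CR^{3/2}$. The rows of $ADA$ are gradients, so its entries are $O(R^2)$ by (1).

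The two linear forms arising from $T_3$ therefore have variance at most $CR^3$. If the rows of a matrix $V$ have norm at most $\nu$, then (5) gives
$$\operatorname{Var}(p^\top\Xi V\Xi p')\le2\|p\|^2\nu^2\|p'\|_\infty^2.$$
Hence each of the three middle terms of $T_4$ contributes a variable of variance at most $CR^4$. The term $DAD$ is deterministic.

*The terms $U_j$.* We have
$$a^\top U_j\mathbf 1=\sum a(e_1)B(e_1,e_2)\cdots B(e_{j-1},e_j)\,\xi_{e_1}\cdots\xi_{e_j},$$
where consecutive indices differ. For the part with all indices distinct, sum the squared coefficients from the last index to the first. The result is at most $R(4R)^{j-1}$.

Now consider a pattern with exactly one coincidence $e_s=e_t$, where $s<t$. For $j\le4$, the pair $(s,t)$ is $(1,3)$, $(2,4)$, or $(1,4)$. The repeated sign cancels, and the coefficient of the remaining signs is a sum over the repeated edge. Apply Cauchy–Schwarz to this sum, splitting off the factor $B(e_{t-1},e_t)$. Its row index is not being summed, so its squares sum to at most $4R$.

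What remains is $a(e_1)$ and $j-2$ entries of $B$, each introducing a new edge as its column index. Summing their squares from last to first, the squared coefficients again total at most $R(4R)^{j-1}$.

The only other pattern has $j=4$, $e_1=e_3$, and $e_2=e_4$, and its contribution is deterministic. The moment bounds now follow from (5).

*The last claim.* Reading off the coefficient of $\xi_e$ in $\bar F_3(e)=-2(AT_3\mathbf 1)(e)$ gives
$$-\tfrac12E[\xi_e\bar F_3(e)]=(ADA)(e,e)+A(e,e)b(e)+\sum_{e'}A(e,e')B(e',e)B(e,e').$$
The first two terms are $O(R^2)$. The sum has absolute value at most $2R\sum_{e'}A(e,e')^2\le8R^2$. ■

**Lemma 5** *A polynomial $Y$ of degree at most $j$ in independent fair signs satisfies $(E|Y|^p)^{1/p}\le(p-1)^{j/2}(EY^2)^{1/2}$ for all $p\ge2$.*

**Proof.** This is Bonami's hypercontractive inequality (O'Donnell 2014, Theorem 9.21). ■

**Proof of Proposition 1.** Put $G=F_4-EF_4$ and $\Phi=1+F_1+F_2+F_3+G$. The recursion gives $\operatorname{div}\nabla F_{j+1}=-\operatorname{div}(\xi\bar F_j)$. The terms telescope, leaving
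$$\operatorname{div}J_\Phi=\operatorname{div}\rho,\qquad \rho=E[\xi\bar F_3]+\xi\bar G.$$

Apply Lemmas 4 and 5 with $p=C\Lambda$, followed by Markov's inequality and a union bound. With probability at least $1-1/m$,
$$\|F_j\|_\infty\le C(R\Lambda)^{j/2}\ \ (j=1,2,3),\qquad \|G\|_\infty\le C(R\Lambda)^2.$$
On this event, $\frac12\le\Phi\le2$, $\log\Phi=\eta+O(R\Lambda)$, and $\|\rho\|_\infty\le CR^2\Lambda^2$. Lemma 3 completes the proof. ■

## Ratchet Graphs and Analysis

The error $\rho$ contains a deterministic part of order $R^2$. We now show that this part can point the same way along the whole length of a graph.

A *diode* is a path $x,p,p',x'$ whose three edges have multiplicities $k$, $2k$, and $2k$, in that order. The graph $\mathcal G_{k,\ell}$ has hub pages $x_0,\dots,x_\ell$. Its $j$th *stage* consists of $k^7$ internally disjoint diodes from $x_{j-1}$ to $x_j$. Every edge is still oriented by its own fair coin.

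**Proposition 2** *Let $k$ be large and $1\le\ell\le k^7$. The graph $\mathcal G_{k,\ell}$ has $R=\Theta(1/k)$, $\tau=\Theta(\ell^2)$, and $\Lambda=\Theta(\log k)$. With probability at least $1-\exp(-ck)$, its orientation is strongly connected and*
$$\varphi(x_j,x_{j-1})=\frac1{4k^2}+O(k^{-3})\quad\text{for every }j.\tag{6}$$
*In particular, $\varphi(x_\ell,x_0)=\Theta(R^2\sqrt\tau)$. Moreover, the last $\lceil k^2\log^2k\rceil$ stages carry all but a fraction $o(1)$ of the mass of both $\pi$ and $f$.*

The standard deviation of $\eta(x_\ell)-\eta(x_0)$ here is only $O(\sqrt\ell/k^4)$. So the error term $R^2\sqrt\tau$ in Proposition 1 is attained. At $\tau=\Theta(R^{-4})$, the bias stays bounded away from zero. Once $\tau\gg R^{-4}\Lambda^4$, the sample concentrates on a vanishing fraction of the pages.

**Proof.** Each stage has resistance $2k^{-8}$, and each inner page is within resistance $1/k$ of a hub. Also $d(p)=3k$. Hence $1/(3k)\le R\le4/k$.

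For the lower bound on $\tau$, use the function equal to $j$ at $x_j$ and at the inner pages of stage $j$. For the upper bound, compare each inner page with its adjacent hub and use the Poincaré inequality on a path:
$$\min_a\sum_xd(x)(F(x)-a)^2\le C\|\nabla F\|^2+C\ell^2k^8\sum_j(F(x_j)-F(x_{j-1}))^2\le C\ell^2\|\nabla F\|^2.$$

Take all reference directions toward $x_\ell$. In a diode, let $\alpha,\beta,\gamma$ be the average signs of the three bundles of edges. They are independent and symmetric, with variances $1/k$, $1/(2k)$, and $1/(2k)$.

Condition on all these averages, in all diodes, lying in $[-\frac12,\frac12]$. This event has probability at least $1-\exp(-ck)$ and implies strong connectivity. The conditioning preserves independence and symmetry, and changes the moments below by exponentially small amounts.

By (2), the sum of $J_f$ over a bundle has the same value $I$ for all three bundles of a diode in stage $j$. Thus
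$$\begin{aligned}I/k&=(1+\alpha)f(x_{j-1})-(1-\alpha)f(p),\\ I/(2k)&=(1+\beta)f(p)-(1-\beta)f(p'),\\ I/(2k)&=(1+\gamma)f(p')-(1-\gamma)f(x_j).\end{aligned}$$
Multiply these equations by $(1+\beta)(1+\gamma)$, $(1-\alpha)(1+\gamma)$, and $(1-\alpha)(1-\beta)$, respectively, and add. We obtain $2I/k=\kappa_+f(x_{j-1})-\kappa_-f(x_j)$, where
$$\kappa_\pm=\frac{(1\pm\alpha)(1\pm\beta)(1\pm\gamma)}{1+Q_1+Q_2},\qquad Q_1=\frac{-2\alpha+\beta+3\gamma}4,\qquad Q_2=\frac{2\beta\gamma-\alpha\gamma+\alpha\beta}4.$$
The denominator is a convex combination of the three multipliers, so it is at least $1/4$. The values of $I$ sum to zero over a stage. Summing over its diodes therefore gives
$$\frac{f(x_j)}{f(x_{j-1})}=\frac{\sum\kappa_+}{\sum\kappa_-}.\tag{7}$$

With $\sigma=\alpha+\beta+\gamma$, we have $\kappa_+-\kappa_-=2(\sigma+\alpha\beta\gamma)/(1+Q_1+Q_2)$. Expand through degree five. Odd degrees have mean zero, and the remainder has mean $O(k^{-3})$. Hence
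$$E[\kappa_+-\kappa_-]=-2E[\sigma Q_1]-2E[\sigma Q_1^3]-2E[\alpha\beta\gamma Q_1]+4E[\sigma Q_1Q_2]+O(k^{-3}).$$

The first three terms are negligible:

- $E[\sigma Q_1]=\big(-\frac12+\frac18+\frac38\big)/k=0$.
- $E[\sigma Q_1^3]=3E[\sigma Q_1]E[Q_1^2]+O(k^{-3})=O(k^{-3})$, because the fourth cumulants of $\alpha,\beta,\gamma$ are $O(k^{-3})$.
- $E[\alpha\beta\gamma Q_1]=0$ by symmetry.

In $\sigma Q_1$, the monomials $\beta\gamma$, $\alpha\gamma$, and $\alpha\beta$ have coefficients $1$, $\frac14$, and $-\frac14$. Therefore
$$E[\sigma Q_1Q_2]=\frac12\cdot\frac1{4k^2}-\frac1{16}\cdot\frac1{2k^2}-\frac1{16}\cdot\frac1{2k^2}=\frac1{16k^2}.$$
So $E[\kappa_+-\kappa_-]=1/(4k^2)+O(k^{-3})$, while $E\kappa_-=1+O(1/k)$.

The variables $\kappa_\pm$ are bounded. By Hoeffding's inequality, all their averages over stages are within $k^{-3}$ of their means, except with probability $\exp(-ck)$. Now (7) gives (6).

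Finally, stationarity gives $f(y)\le d^+(z)f(z)$ for every link $y\to z$. Every inner page has a directed path of bounded length to a hub of its stage. So $f$ and $\pi$ are at most $k^C\exp(-(\ell-j)/(5k^2))f(x_\ell)$ throughout stage $j$. Summing proves the last claim. ■

The drift does not depend on having parallel edges.

**Proposition 3** *Replace each inner page of $\mathcal G_{k,\ell}$ by a complete graph on $k^8$ pages, attaching its former edges to distinct pages. The resulting simple graph has $R=\Theta(1/k)$ and $\Lambda=\Theta(\log k)$. With probability at least $1-\exp(-ck)$, its orientation is strongly connected, and (6) and the last assertion of Proposition 2 hold.*

**Proof.** Spreading a unit flow within a clique costs energy $O(k^{-8})$, and each clique is cut off by at most $4k$ edges. This gives $R=\Theta(1/k)$.

Orient the old edges as in Proposition 2, and put $n_0=k^8$. By Hoeffding's inequality, the following holds in all cliques except with probability $\exp(-ck^2)$. Every out-degree is $(1+O(k^{-3}))n_0/2$, and every ordered pair of distinct pages is joined by $(1+O(k^{-3}))n_0/4$ directed paths of length two within the clique.

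Suppose the crawl enters a clique at $s$. Let $g(z)$ be the expected number of times it uses any one given link out of $z$, up to and including its exit. Then
$$d^+(z)g(z)=1_{\{z=s\}}+\sum_{y\to z}g(y),$$
where the sum is within the clique. Substituting this equation into itself gives
$$g(z)=O(1/n_0)+(1+O(k^{-3}))\,g_0,$$
where $g_0$ is the average of $g$. There are at most $4k$ exit links, and their probabilities sum to one, so $g_0\ge c/k$. The exit link is therefore uniform up to a factor $1+O(k^{-3})$, whatever the entry page.

In $\mathcal G_{k,\ell}$, the probability of crossing a diode is a geometric series in the number of round trips between $p$ and $p'$, with ratio bounded away from one. The replacement therefore changes each crossing probability by a factor $1+O(k^{-3})$.

In both graphs, each link out of a hub $x$ is used with frequency $f(x)$, and crossings of a stage alternate in direction. So $f(x_j)/f(x_{j-1})$ is the ratio of the crossing probabilities in the two directions, each summed over the entering links. This ratio changes by a factor $1+O(k^{-3})$, which proves (6). The last paragraph of the previous proof applies unchanged. ■

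## Vertex-Transitive Graphs

The ratchet favors some pages over others in expectation. When symmetry forbids this, the relaxation time drops out.

**Proposition 4** *Suppose that $\mathcal G$ is vertex-transitive and $R\log n\le c_0$. With probability at least $1-1/n$, the orientation is strongly connected and $\omega\le C\sqrt{R\log n}$.*

We combine single-edge sensitivity with concentration, a strategy familiar from stochastic homogenization (Gloria & Otto 2011). Our sensitivity bound holds only where the bias is already bounded, so we also need a cutoff and a continuity argument.

**Lemma 6** *Let $Z(s)$ be a function of finitely many independent, finitely valued coordinates. Suppose that, for every $s$,*
$$\sum_e\max_{s'}\,(Z(s)-Z(s'))^2\le v,$$
*where $s'$ ranges over configurations agreeing with $s$ outside coordinate $e$. Then $\Pr\{|Z-EZ|>t\}\le2\exp(-t^2/(2v))$ for all $t>0$.*

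**Proof.** Apply Theorem 6.7 of Boucheron, Lugosi, and Massart (2013) to $Z$ and $-Z$. ■

We now allow partial orientations $s\in\{-1,0,1\}^{\mathcal E}$, in which the two arcs of $e$ have rates $1\pm s_e$. If the positive arcs are strongly connected, let $f_s$ be a positive solution of (2) with $s$ in place of $\xi$. Define $\varphi_s$ and $\omega_s$ from it as before. With $\theta=8\log n$, put
$$\Omega(s)=\frac1\theta\log\sum_{x,y}\exp(\theta\varphi_s(x,y)),$$
so that $\omega_s\le\Omega(s)\le\omega_s+\frac14$. If strong connectivity fails, put $\Omega(s)=\infty$. Finally, let
$$Z_0=\min(\Omega,2),\qquad Z_{xy}=\min(1,2-Z_0)\,\varphi_s(x,y),$$
with $Z_{xy}=0$ when $\Omega\ge2$.

**Lemma 7** *If $R\log n\le c_0$, then $Z_0$ and every $Z_{xy}$ satisfy the hypothesis of Lemma 6 with $v=CR$.*

**Proof.** First suppose that $\Omega(s)\le3$, and normalize $\min f_s=1$. Multiplying each rate by the value of $f_s$ at its tail gives a tame circulation. Let $h^{xy}$ be the functions of Lemma 2.

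Let $s'$ differ from $s$ only at $e$. Take any nonzero, nonnegative solution $f'$ of (2) for $s'$, scaled so that $\zeta=f'/f_s$ has maximum one. By (3),
$$\zeta(x)-\zeta(y)=\langle\nabla h^{xy},\nabla f'+s\bar{f'}\rangle=(s_e-s'_e)\,\bar{f'}(e)\,\nabla h^{xy}(e).$$
The right side is $O(R)$, so $\zeta\ge1/2$. Thus $f'$ also gives a tame circulation, $s'$ is strongly connected, and
$$|\varphi_{s'}(x,y)-\varphi_s(x,y)|\le C|\nabla h^{xy}(e)|\le1/\theta.$$

Let $p_{xy}$ be probability weights proportional to $\exp(\theta\varphi_s(x,y))$. The last display implies
$$|\Omega(s')-\Omega(s)|\le C\sum_{x,y}p_{xy}|\nabla h^{xy}(e)|.$$
The weights do not depend on $e$. By Jensen's inequality and Lemma 2, the squared changes of both $\Omega$ and $\varphi_s(x,y)$ sum over $e$ to at most $CR$. The change in $Z_{xy}$ is at most the change in $\varphi_s(x,y)$ plus three times the change in $\Omega$. This proves the required bound at $s$.

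If $\Omega(s)>3$, every neighbor $s'$ has $\Omega(s')>2$. Otherwise the preceding argument, applied at $s'$, would give $\Omega(s)\le3$. So all the differences vanish. ■

**Proof of Proposition 4.** For $0\le t\le1$, let each $s_e$ independently equal $1$ or $-1$ with probability $t/2$ each, and $0$ otherwise. This random partial orientation is invariant under automorphisms.

We have $Z_{xy}=Y_x-Y_y$, where $Y_x=n^{-1}\sum_zZ_{xz}$. By transitivity, $E_tY_x$ does not depend on $x$. Hence $E_tZ_{xy}=0$.

Let $\delta=C\sqrt{R\log n}<1/10$. For each $t$, Lemmas 6 and 7 give an event of probability at least $1-1/n$ on which $|Z_0-E_tZ_0|\le\delta$ and all $|Z_{xy}|\le\delta$. On this event, either $Z_0>1$, or the cutoff is inactive, in which case $\omega_s\le\delta$ and $Z_0\le\frac14+\delta$. Consequently,
$$E_tZ_0\notin[0.45,\,0.9]\quad\text{for every }t.$$

But $E_tZ_0$ is continuous in $t$ and equals $1/4$ at $t=0$. So $E_1Z_0<0.45$. On the event for $t=1$, we then have $Z_0<1$, and hence $\omega\le\delta$. ■

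## Comparisons

Consider a simple $d$-regular graph with $R=\Theta(1/d)$. Orienting it perturbs the Laplacian by a matrix whose norm is $O(\sqrt{d\log n})$ with high probability, while the spectral gap is $d/\tau$. The usual comparison of these two quantities requires $\tau\ll\sqrt{d/\log n}$. Proposition 1 reaches $\tau\ll d^4/\log^6n$ and controls every page. It uses none of the exchangeability available in the random digraph models cited earlier, although results for those models extend to lower densities.

For the three-dimensional torus with each edge repeated $k$ times, $R=\Theta(1/k)$. Proposition 4 gives vanishing bias as soon as $k\gg\log n$, although $\tau=\Theta(n^{2/3})$. Its hypothesis is optimal up to the constant. If $k\le(\log_2n)/7$, each page of a linear-sized independent set is independently a dead end with probability at least $n^{-6/7}$, so strong connectivity fails with high probability.

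The ratchet contrasts with a classical symmetry. In a random orientation, the probability that $x$ can reach $y$ equals the probability that they are connected in bond percolation with parameter $1/2$ (McDiarmid 1981). It is therefore symmetric in $x$ and $y$. The diode shows that the expected *rate* of passage need not be symmetric.

## Conclusion

On a randomly oriented graph with small resistances, a forward crawl with the out-degree correction samples nearly uniformly as long as $\tau$ stays below about $R^{-4}$. It needs neither inbound links nor estimates of stationary probabilities. Beyond that scale, a fourth-order drift can ruin the sample. On vertex-transitive graphs this cannot happen.

Three questions remain. The upper and lower thresholds differ by logarithmic factors. The exponent four is proved optimal only when parallel edges are allowed; for simple graphs, Propositions 1 and 3 show that the critical exponent is finite and at least four. Finally, small resistance forces large degrees, so our results do not cover graphs with many pages of low degree, including the test graph that prompted the question.

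## References

Bar-Yossef, Z.; Berg, A.; Chien, S.; Fakcharoenphol, J.; and Weitz, D. 2000. Approximating aggregate queries about web pages via random walks. In *Proceedings of VLDB*.

Bolthausen, E.; Sznitman, A.-S.; and Zeitouni, O. 2003. Cut points and diffusive random walks in random environment. *Annales de l'Institut Henri Poincaré B* 39.

Bordenave, C.; Caputo, P.; and Salez, J. 2018. Random walk on sparse random digraphs. *Probability Theory and Related Fields* 170.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Calvert, J.; den Hollander, F.; and Randall, D. 2025. On the principal eigenvectors of random Markov matrices. arXiv:2505.01608.

Chierichetti, F., and Haddadan, S. 2018. On the complexity of sampling vertices uniformly from a graph. In *Proceedings of ICALP*.

Cooper, C., and Frieze, A. 2012. Stationary distribution and cover time of random walks on random digraphs. *Journal of Combinatorial Theory B* 102.

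Gaudillière, A., and Landim, C. 2014. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields* 158.

Gloria, A., and Otto, F. 2011. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Annals of Probability* 39.

Henzinger, M.; Heydon, A.; Mitzenmacher, M.; and Najork, M. 2000. On near-uniform URL sampling. In *Proceedings of the 9th International World Wide Web Conference*.

Lee, C.-H.; Kang, M.; and Eun, D. Y. 2019. Non-Markovian Monte Carlo on directed graphs. arXiv:1902.00180.

McDiarmid, C. 1981. General percolation and random graphs. *Advances in Applied Probability* 13.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Rusmevichientong, P.; Pennock, D. M.; Lawrence, S.; and Giles, C. L. 2001. Methods for sampling pages uniformly from the World Wide Web. In *AAAI Fall Symposium on Using Uncertainty Within Computation*.

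Sabot, C. 2004. Ballistic random walks in random environment at low disorder. *Annals of Probability* 32.

Saloff-Coste, L. 1997. Lectures on finite Markov chains. In *Lecture Notes in Mathematics* 1665. Springer.

Schild, A.; Rao, S.; and Srivastava, N. 2018. Localization of electrical flows. In *Proceedings of SODA*.
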